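# The Optimal Width of the Transformer Choice Net at Every Depth and Interaction Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The Transformer Choice Net (TCNet) of Wang, Li and Talluri predicts a customer's next choice from the offered assortment and the items not yet chosen. It can represent every sequential choice model on $n$ items with positive probabilities. However, the known construction has width $n3^n$, even when the items interact only in small groups. In this paper we determine the width that is needed. Let $D$ be the number of coefficients of a choice model whose interactions have order at most $k$. The least width at which a softmax TCNet with $L$ layers exactly represents all such models is $\Theta(1+\sqrt{D/L})$. The constants are absolute: the result holds for all $1\le k<n$, all $L\ge1$ and all distinct item features. Below this width, almost no such model is even a limit of TCNets. For unrestricted single-choice, sequential and multi-choice models, the optimal one-layer widths are of order $\sqrt{n2^n}$, $\sqrt{n3^n}$ and $\sqrt{3^n}$.

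## 1 Introduction

The appeal of an item depends on what is offered next to it and on what the customer has already picked. Choice models describe this dependence through interactions between items. The Multinomial Logit model has no interactions, first-order models let one item affect another, and models of order $k$ let groups of up to $k$ items act jointly.

Wang, Li and Talluri (2023) proposed the TCNet to learn such effects from data. Their main theorem (Theorem 2 there) says that it represents every sequential choice model. The proof uses one-hot features, replaces the softmax in self-attention by an unnormalized activation, and stores all utilities in a decoder with $n3^n$ hidden units. They also suggest that $L$ layers correspond to interactions of order $L$. This leaves open how large the network must be, and how its size depends on the depth and the order.

We answer these questions up to absolute constants. Our contributions are the following.

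- We prove that width $O(1+\sqrt{D/L})$ suffices for all models of order at most $k$, where $D$ is the number of interaction coefficients. The representation is exact on every input, uses ordinary softmax attention, and works for arbitrary distinct features.
- We prove a matching lower bound, which also rules out arbitrarily accurate approximation.
- We obtain the optimal width for all three unrestricted choice paradigms. In the original theorem, the width $n3^n$ falls to $2\lceil\sqrt n\rceil3^{\lceil n/2\rceil}$, with one layer and one head.

## 2 Literature Review

We discuss work on context effects, on exact representation by neural networks, and on the combinatorial tools that we use.

**Context effects and neural choice models.** The expansion of utilities by interaction order is due to Batsell and Polking (1985). Seshadri et al. (2019) study its first-order truncation, and Ko and Li (2023) connect a low-rank first-order model with self-attention. DeepHalo (Zhang et al. 2025) raises the order layer by layer and is universal in the featureless setting. Xiao and Jia (2026) prove universality and depth–norm trade-offs for a different architecture on deterministic choice tables. We know of no matching width bounds for the order-$k$ classes at general $k$.

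**Interpolation by neural networks.** Yun et al. (2019) show that two ReLU layers of width $O(\sqrt m)$ fit $m$ real labels. Madden et al. (2024) interpolate next-token distributions by a one-layer Transformer with an order-optimal parameter count, using about one feed-forward unit per context. Kajitsuka and Sato (2024) and Alcalde et al. (2025) give further interpolation results for Transformers.

All these bounds are in terms of the number of inputs, which here is exponential in $n$ whatever the order. For unrestricted models, we use the square-root mechanism familiar from this literature. For general $k$, the network has to be correct on far more inputs than it has parameters. Our lower bound is a dimension count in the tradition of Sontag (1997) and Madden et al. (2024).

**Polynomials and induced matchings.** The closest technical antecedent is Lovett (2011). By splitting monomials in two, he computes any polynomial of degree $k$ in $n$ variables with $\binom{n+k}{k}^{1/2}(nk)^{O(1)}$ multiplications. We also split monomials, but must avoid any loss that grows with $n$ or $k$. For this we combine a new covering lemma with the dense graphs of Alon, Moitra and Sudakov (2012). The use of induced matchings to prevent interference goes back to Birk, Linial and Meshulam (1993), in the setting of shared communication channels.

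## 3 Problem Setup

### 3.1 Preliminaries on Choice Models

The items are $[n]=\{1,\dots,n\}$, with $n\ge2$. They have pairwise distinct feature vectors $x_1,\dots,x_n\in\mathbb R^d$.

A *sequential choice model* gives probabilities $\mathbb P(i\mid C,S)$ for $i\in C\subseteq S\subseteq[n]$. Here $S$ is the assortment and $C$ is the set of candidates, that is, the items not yet chosen. A *single-choice model* is the restriction to $C=S$. A *multi-choice model* gives, for every $S$, a distribution $\mathbb P(B\mid S)$ over baskets $B\subseteq S$.

We assume throughout that these probabilities are positive. A softmax output makes this necessary for exact representation, and the proof of Wang et al. (2023) assumes it implicitly. Models with zero probabilities are limits of positive ones, so they can be approximated arbitrarily well at the widths given below. A positive sequential model can be written as

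$$\mathbb P(i\mid C,S)=\frac{\exp u_i(C,S)}{\sum_{j\in C}\exp u_j(C,S)}.\tag{1}$$

### 3.2 Interaction Order

A sequential model has *order at most $k$* if (1) holds with

$$u_i(C,S)=\sum_{\substack{C'\subseteq S'\subseteq[n]\setminus\{i\}\\|S'|\le k}}v_i^{C',S'}\,\mathbf 1[C'\subseteq C]\,\mathbf 1[S'\subseteq S].\tag{2}$$

Each item $j\ne i$ is in one of three states: not offered, already chosen, or a candidate. The functions $1$, $\mathbf 1[j\in S]$ and $\mathbf 1[j\in C]$ form a basis for the functions of this state. Thus (2) says that $u_i$ is a sum of terms, each depending on the states of at most $k$ other items. In particular, every model has order at most $n-1$.

For single choice, (2) reduces to the Batsell–Polking expansion

$$u_i(S)=\sum_{S'\subseteq S\setminus\{i\},\ |S'|\le k}v_i^{S'}.$$

Put $q=1$ for single choice and $q=2$ for sequential choice. The number of coefficients is

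$$D=n\sum_{j=0}^kq^j\binom{n-1}{j}.\tag{3}$$

Note that $D\ge n^2$ when $k\ge1$.

## 4 Transformer Choice Net

We use the architecture of Wang et al. (2023), writing $w$ for their latent dimension $d_v$.

**Sub-layers.** A feed-forward sub-layer applies $x\mapsto W_2\operatorname{ReLU}(W_1x+b_1)+b_2$ to each item, with $w$ hidden units. An attention sub-layer has $H$ heads, where $H$ is any divisor of $w$. Each head computes

$$\operatorname{Softmax}\big(XW_Q(YW_K)^\top\big)YW_V,\qquad W_Q,W_K,W_V\in\mathbb R^{w\times w/H}.$$

The outputs of the heads are concatenated and multiplied by a $w\times w$ matrix. Self-attention is the case $Y=X$.

**Architecture.** A TCNet of *depth $L$ and width $w$* has three parts.

- The *assortment encoder* embeds the features of $S$ in $\mathbb R^w$ by a feed-forward sub-layer. It then applies $L$ layers, each consisting of self-attention and a feed-forward sub-layer.
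- The *candidates encoder* treats $C$ in the same way. In each layer, self-attention is followed by cross-attention to the output of the assortment encoder.
- The *utility decoder* is a feed-forward sub-layer with scalar output. It gives a utility to each candidate, and (1) gives the probabilities.

The sub-layers within the $L$ layers have residual connections. As in the original proof, weights are arbitrary real numbers and there is no layer normalization. A TCNet *represents* a model if their probabilities agree on all inputs.

**Baskets.** For multi-choice we use the stopping rule of Wang et al. (2023). A stopping item $n+1$, with its own distinct feature vector, belongs to both input sets. Items are sampled and removed from the candidates until the stopping item is drawn.

## 5 Expressiveness of TCNet

All implied constants are absolute unless a subscript indicates otherwise.

**Theorem 1.** *There is an absolute constant $K$ such that the following holds for both single-choice and sequential models. Let $1\le k\le n-1$ and $L\ge1$, let the features be distinct, and define $D$ by (3).*

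*(a) If $w\ge K(1+\sqrt{D/L})$, then every model of order at most $k$ is represented by a TCNet of depth $L$ and width $w$.*

*(b) If $w\le\frac1{25}\sqrt{D/L}$, then for Lebesgue-almost every coefficient vector in $\mathbb R^D$, the model is neither represented by such a TCNet nor a limit of models that are.*

Appendix A contains the proof. Its idea is to write each interaction as a product of two smaller ones, so that the coefficients of an item fill several rectangular matrices. Placing these along the diagonal of a weight matrix would leave most of that matrix empty. We instead place the matrices of each item along an induced matching of a dense graph. The items can then share the weight matrix without reading each other's coefficients.

The case $k=n-1$ gives the sharp form of the original theorem.

**Corollary 1.** *The least width at which depth-$L$ TCNets represent all sequential models is $\Theta(1+\sqrt{n3^n/L})$. For single-choice models it is $\Theta(1+\sqrt{n2^n/L})$. One layer, one head and width $2\lceil\sqrt n\rceil3^{\lceil n/2\rceil}$ suffice for all sequential models.*

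For ten items this width is $1{,}944$, compared with $590{,}490$ in the original construction. Multi-choice models need less than a general reduction to sequential models would give.

**Theorem 2.** *For all $n\ge2$, $L\ge1$ and distinct features, the least width at which depth-$L$ TCNets represent all multi-choice models is $\Theta(1+\sqrt{3^n/L})$.*

These two results are proved in Appendices B and C. We add three remarks.

**Depth and order.** For fixed $k$, the optimal width is $\Theta_k(1+n^{(k+1)/2}/\sqrt L)$. One layer therefore reaches every order, and using $k$ layers for order $k$ saves only a factor $\Theta(\sqrt k)$ in width. The attainable order is governed by $Lw^2$.

**Number of parameters.** Suppose $d\le n$, as for one-hot features, and $L\le D$. Then the optimal-width network has $O(D)$ parameters, zeros included. Appendix A.7 shows that the model class has dimension at least $D/6$. So the TCNet is within a constant factor of a direct parameterization of the class, at every such depth.

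**Scope.** The constant $K$ in our proof is very large, because of Lemma 3. The construction uses more than one head only when $k^2>25L$.

## 6 Conclusion and Future Directions

A TCNet represents a full order-$k$ class once $Lw^2$ is a large enough multiple of the number of coefficients, provided $w$ exceeds an absolute constant. No smaller order of magnitude suffices. Two questions remain.

**Fixed accuracy.** Theorem 1(b) concerns exact or arbitrarily accurate representation. At a fixed error, or with bounded precision, the optimal width may be different.

**Other interaction structures.** It would be useful to know which other families obey the same law. One example bounds the order in $C$ but allows arbitrary dependence on $S$.

## References

Alcalde A, Fantuzzi G, Zuazua E (2025) Exact sequence interpolation with transformers. arXiv:2502.02270.

Alon N, Moitra A, Sudakov B (2012) Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*. arXiv:1111.0253.

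Bartlett PL, Maiorov V, Meir R (1998) Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10.

Batsell RR, Polking JC (1985) A new class of market share models. *Marketing Science* 4.

Birk Y, Linial N, Meshulam R (1993) On the uniform-traffic capacity of single-hop interconnections employing shared directional multichannels. *IEEE Trans. Inform. Theory* 39.

Kajitsuka T, Sato I (2024) On the optimal memorization capacity of transformers. arXiv:2409.17677.

Ko J, Li AA (2023) Modeling choice via self-attention. arXiv:2311.07607.

Lovett S (2011) Computing polynomials with few multiplications. *Theory of Computing* 7:185–188.

Madden L, Fox C, Thrampoulidis C (2024) Next-token prediction capacity: general upper bounds and a lower bound for transformers. arXiv:2405.13718.

Seshadri A, Peysakhovich A, Ugander J (2019) Discovering context effects from raw choice data. *ICML*.

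Sontag ED (1997) Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation* 9.

Tang L, Zhou Y, Yang Y (2022) Sequence-to-set generative models. arXiv:2209.08801.

van den Dries L (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.

Wang H, Li X, Talluri K (2023) Transformer Choice Net: a transformer neural network for choice prediction. arXiv:2310.08716.

Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.

Xiao J, Jia H (2026) Consideration circuits: depth separation and universality beyond a single softmax. arXiv:2610.04143.

Yun C, Sra S, Jadbabaie A (2019) Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. *NeurIPS*.

Zhang S, Wang Z, Gao R, Li S (2025) DeepHalo: a neural choice model with controllable context effects. *NeurIPS*. arXiv:2601.04616.

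## Appendix A: Proof for Theorem 1

### A.1 Words and Forms

A *word* is a vector $\tau\in\{0,\dots,q\}^n$, and its *weight* is its number of nonzero letters. Define

$$\chi_\tau(i,C,S)=\prod_{j:\tau_j=1}\mathbf 1[j\notin C\setminus\{i\}]\prod_{j:\tau_j=2}\mathbf 1[j\notin S].$$

If $\alpha$ and $\beta$ have disjoint supports, then $\chi_{\alpha+\beta}=\chi_\alpha\chi_\beta$. Let $F$ be the set of words of weight at most $k$. Writing each indicator of presence as one minus the indicator of absence turns (2), by an invertible change of coefficients, into

$$u_i=\sum_{\tau\in F}v_{i\tau}\chi_\tau,\qquad v_{i\tau}=0\text{ whenever }\tau_i\ne0.\tag{4}$$

Put $f(m,c)=q^c\binom mc$ and $g(m,c)=\sum_{j\le c}f(m,j)$. Then $|F|=g(n,k)$ and $D=n\,g(n-1,k)$. Since $g(m+1,c)\le3g(m,c)$, we have $n\le|F|\le3D/n$.

A *test* is a function $\mathbf 1[i\in I]\,\chi_{\tau(i)}(i,C,S)$, where $I\subseteq[n]$ and $\tau(1),\dots,\tau(n)$ are words. It is *plain* if these words are all equal. A *form of size $s$* is a function $\phi^\top M\psi$, where $M\in\mathbb R^{s\times s}$ and $\phi,\psi$ are vectors of $s$ tests. A form is plain if its tests are.

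We use two operations, both of which preserve plainness.

- *Merging.* A sum of forms is a form whose size is the sum of their sizes, by taking a block-diagonal matrix.
- *Cutting.* A form of size $W$ is a sum of $\lceil W/s\rceil^2$ forms of size $s$.

### A.2 Evaluating Forms

We call the coordinates of an item's latent vector *registers*. A *gated unit* is a function $y\,\mathbf 1[t\ge0]$, where $y$ and $t$ are affine in the registers.

Only finitely many register vectors occur at any sub-layer. So we can choose $\varepsilon>0$ such that every negative value of $t$ is at most $-2\varepsilon$, and then $\kappa>0$ with $\kappa\varepsilon\ge\max|y|$. On all inputs,

$$y\,\mathbf 1[t\ge0]=\operatorname{ReLU}\big(y+\kappa(t+\varepsilon)\big)-\operatorname{ReLU}\big(\kappa(t+\varepsilon)\big).\tag{5}$$

A *step of size $s$* overwrites at most $s$ registers by linear combinations of at most $s$ gated units. A residual feed-forward sub-layer performs it with $4s$ hidden units, half of which subtract the old values.

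Unused sub-layers get zero output weights. Our networks have either one head or $w$ heads of dimension one. They can therefore be padded to any larger depth and width.

Fix a linear functional $p$ that takes distinct values on the features. Every function of the item is then a linear combination of the $n$ gated units

$$\mathbf 1[p(x)\ge p(x_j)],\qquad j\in[n].\tag{6}$$

**Lemma 1.** *If the utility is a sum of $L$ forms of size $s$, then the model is represented at depth $L$ and width $O(s+n^2)$. If the forms are plain, width $O(s+n)$ and one head suffice.*

*Proof.* We may assume $|C|\ge2$, since otherwise the output probability is $1$. By (6), both embeddings can produce the one-hot vector of the item with $2n$ hidden units. We first arrange that each test is a gated unit after the attention sub-layers of layer 1.

In the plain case, use one-hot values. Self-attention gives score $-\kappa$ to the query item $i$ and score $0$ to the others. Cross-attention is uniform. These sub-layers write fresh registers $c_j,\sigma_j$ that satisfy, as $\kappa\to\infty$,

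$$c_j\to\frac{\mathbf 1[j\in C\setminus\{i\}]}{|C|-1},\qquad\sigma_j=\frac{\mathbf 1[j\in S]}{|S|}.$$

For a plain test, put $t=\mathbf 1[i\notin I]+\sum_{\tau_j=1}c_j+\sum_{\tau_j=2}\sigma_j$.

In the general case, use a head of dimension one for each $(h,j)\in[n]^2$. Its value at a key item $j'$ is $\mathbf 1[j'=j]$. Its score is $-\kappa\mathbf 1[j'=j]\mathbf 1[i\ne h\text{ or }h=j]$ in self-attention, and $-\kappa\mathbf 1[j'=j]\mathbf 1[i\ne h]$ in cross-attention. There are at least two keys, so the outputs satisfy

$$c_{hj}\to\frac{\mathbf 1[i=h]\mathbf 1[j\in C\setminus\{i\}]}{|C|},\qquad\sigma_{hj}\to\frac{\mathbf 1[i=h]\mathbf 1[j\in S]}{|S|}.$$

For a general test, put $t=\mathbf 1[i\notin I]+\sum_h\big(\sum_{\tau(h)_j=1}c_{hj}+\sum_{\tau(h)_j=2}\sigma_{hj}\big)$.

In both cases $t$ is affine in the registers. Its limit is $0$ if the test equals $1$, and at least $1/n$ otherwise. For a large finite $\kappa$, every test therefore equals $\mathbf 1[t\le1/(2n)]$ exactly.

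Let the forms be $\phi_l^\top M_l\psi_l$ for $l\in[L]$. The feed-forward sub-layer of layer $l$ writes $y_l=M_l\psi_l$ into $s$ registers, replacing $y_{l-1}$. For $l>1$ it simultaneously adds $\phi_{l-1}^\top y_{l-1}$ to an accumulator. This is a step of size $O(s)$. The decoder outputs the accumulator plus $\phi_L^\top y_L$. ∎

### A.3 Covering the Interactions by Rectangles

A *rectangle* is a pair $(A,B)$ of nonempty sets of words. It *covers* the words $\alpha+\beta$ for which $\alpha\in A$ and $\beta\in B$ have disjoint supports. Its *area* is $|A||B|$ and its *length* is $\max(|A|,|B|)$.

For a family of rectangles, let $R$ be their number, $\Gamma$ their total area, and $\Lambda$ the sum of their squared lengths. Thus $R\le\Gamma\le\Lambda$.

**Lemma 2.** *The set $F$ is covered by a family with $R=O(k^2)$, $\Gamma=O(D/n)$ and $\Lambda=O(D/k)$. This family splits into at most three subfamilies, each satisfying $R^{3/5}\Lambda^{1/2}=O(\sqrt D)$.*

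*Proof.* Put $X=\sqrt{D/k}$.

**Step 1: splitting each word.** For $1\le c\le k$, let $m_c$ be the largest $t\in\{0,\dots,n\}$ such that

$$f(t,c)\le g(n+1-t,\,k+1-c).$$

It exists and is at least $c-1$, because $f(c-1,c)=0$. For $c<k$ and $t=m_{c+1}$ we have

$$f(t-1,c)\le f(t,c+1)\le g(n+1-t,k-c)\le g(n+2-t,k+1-c).$$

Hence

$$m_{c+1}\le m_c+1.\tag{7}$$

For $0\le c\le k$, define two sets of words:

- $A_c$ consists of the words of weight exactly $c$ supported in $[1,m_c]$, with $A_0=\{0\}$.
- $B_c$ consists of the words of weight at most $k-c$ supported in $(m_{c+1},n]$, with $B_k=\{0\}$.

Let $Y_c$ be the set of pairs $(\alpha,\beta)\in A_c\times B_c$ in which the support of $\alpha$ lies strictly to the left of that of $\beta$.

For $\tau\in F$, let $t_j$ be the position of its $j$-th nonzero letter, or $\infty$ if there is none. By (7), the set $\{j\in[k]:t_j\le m_j\}$ is an initial segment $\{1,\dots,c\}$, possibly with $c=0$. This $c$ is the only index for which $\tau=\alpha+\beta$ with $(\alpha,\beta)\in Y_c$, and the pair is unique. Therefore

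$$\sum_c|Y_c|=|F|.\tag{8}$$

**Step 2: the sizes of $A_c$ and $B_c$.** Let $\Omega$ be the set of words of length $n+2$ and weight at most $k+1$. Since $f(n,k+1)\le(2n/k)f(n,k)$,

$$|\Omega|\le9g(n,k+1)\le9(1+2n/k)|F|=O(X^2).$$

For $1\le c\le k$ and $e\in\{0,1\}$, let $E_{c,e}\subseteq\Omega$ consist of the words with exactly $c$ nonzero letters in the first $m_c+e$ positions and a zero in the next position. Thus

$$|E_{c,e}|=f(m_c+e,c)\,g(n+1-m_c-e,\,k+1-c).$$

We have $|A_c|=f(m_c,c)\le g(n+1-m_c,k+1-c)$. We also have $|B_{c-1}|=g(n-m_c,k+1-c)\le f(m_c+1,c)$. This follows from maximality if $m_c<n$, and is immediate if $m_c=n$. Consequently,

$$|A_c|^2\le|E_{c,0}|,\qquad|B_{c-1}|^2\le|E_{c,1}|.\tag{9}$$

In a word of $E_{c,e}$, the $(m_c+e-c+1)$-th zero is preceded by exactly $c$ nonzero letters. By (7), the index of this zero does not increase with $c$. For fixed $e$, the sets $E_{c,e}$ are therefore disjoint.

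Next we show that few values of $c$ matter. Draw a word uniformly from $\Omega$, and let $Z_m$ count the nonzero letters in its first $m$ positions. Then $\mathbb EZ_m=\theta m$ for some $\theta$. Replacing a letter by zero keeps a word in $\Omega$, so $\theta\le2/3$.

The distribution $(\pi_j)$ of $Z=Z_{n+2}$ satisfies $(j+1)\pi_{j+1}=\eta(j)\pi_j$, where $\eta(j)=q(n+2-j)\mathbf 1[j\le k]$ is nonincreasing. Hence

$$\mathbb E[Z(Z-1)]=\mathbb E[Z\eta(Z)]\le\mathbb EZ\cdot\mathbb E\eta(Z)=(\mathbb EZ)^2.$$

Exchangeability of the positions gives $\mathbb E[Z_m(Z_m-1)]\le(\theta m)^2$, so $\operatorname{Var}Z_m\le\theta m\le k+1$. By Chebyshev's inequality,

$$\Pr\big(|Z_m-\theta m|\ge k^{3/4}\big)\le2k^{-1/2}.\tag{10}$$

Call $c\in[k]$ *central* if $|c-\theta m_c|\le2k^{3/4}$. By (7), the increments of $c-\theta m_c$ are at least $1/3$. So there are $O(k^{3/4})$ central indices.

Let $c_+$ be the least index with $c-\theta m_c>2k^{3/4}$, if there is one. Take $c\ge c_+$ and a word in $E_{c,e}$. Its $c_+$-th nonzero letter has position at most $m_c+e-(c-c_+)\le m_{c_+}+e$. All these words thus lie in the single event $Z_{m_{c_+}+e}\ge c_+$.

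Likewise, let $c_-$ be the greatest index with $c-\theta m_c<-2k^{3/4}$, if there is one. Take $c\le c_-$ and a word in $E_{c,e}$. Its $(c_-+1)$-th nonzero letter, if any, has position greater than $m_c+e+(c_--c)\ge m_{c_-}+e$. These words lie in the event $Z_{m_{c_-}+e}\le c_-$.

Both events are bounded by (10). By disjointness, the sum of $|E_{c,e}|$ over noncentral $c$ is at most $4k^{-1/2}|\Omega|$.

Now discard the indices with $A_c=\emptyset$, and put $h_c=\max(|A_c|,|B_c|)$. By (9), $h_c^2\le|E_{c,0}|+|E_{c+1,1}|$, where we set $E_{0,0}=E_{k+1,1}=\emptyset$. Let $J$ be the set of $c$ such that $c$ or $c+1$ is central. We have proved

$$|J|=O(k^{3/4}),\qquad\sum_ch_c^2=O(X^2),\qquad\sum_{c\notin J}h_c^2=O(X^2k^{-1/2}).\tag{11}$$

**Step 3: covering one $Y_c$.** Number $A_c$ by increasing last nonzero position. Number $B_c$ by decreasing first nonzero position, with the zero word first. Then

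$$Y_c=\bigcup_{t=0}^n\,[a(t)]\times[b(t)],$$

where $a(t)=\min\{|A_c|,f(t,c)\}$ and $b(t)=\min\{|B_c|,g(n-t,k-c)\}$.

For each $t$ with $a(t)\ge1$, round both numbers up to powers of two. Retain the distinct pairs $(a,b)$ that are maximal in the coordinatewise order. Each retained pair gives a rectangle, made of the first $a$ words of $A_c$ and the first $b$ words of $B_c$, or all of them if there are fewer. These rectangles contain $Y_c$. They have three further properties.

*Area.* The planar region $\bigcup_t(0,a(t)]\times(0,b(t)]$ has area $|Y_c|$. It contains the boxes $(a/4,a/2]\times(b/4,b/2]$ of the retained pairs, and these boxes are disjoint. Thus $\sum ab\le16|Y_c|$.

*Lengths.* Two retained pairs differ in both coordinates. So each power of two equals $\max(a,b)$ at most twice. Since $\max(a,b)\le2h_c$, we get $\sum\max(a,b)^2=O(h_c^2)$.

*Number.* If $n\le4k$, then $a(t)\le3^{4k}$, so there are $O(k)$ retained pairs. If $n>4k$, then $f(n,j)\le4^kf(t,j)$ for all $j\le k$ and $t\ge n/2$. Hence $4^{-k}a(n)\le a(t)\le a(n)$ for $t\ge n/2$, and $4^{-k}b(0)\le b(t)\le b(0)$ for $t\le n/2$. On each half of the range of $t$, one coordinate takes only $O(k)$ rounded values. Again there are $O(k)$ retained pairs.

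Summing over $c$ and using (8) and (11) gives the stated bounds on $R$, $\Gamma$ and $\Lambda$.

**Step 4: the three subfamilies.** Call a rectangle *short* if its pair has $\max(a,b)\le X/k^2$. Since $h_c=O(X)$, each $c$ contributes $O(\log 2k)$ rectangles that are not short. We obtain the following bounds.

| Subfamily | $R$ | $\Lambda$ | $R^{3/5}\Lambda^{1/2}$ |
|---|---|---|---|
| short | $O(k^2)$ | $O(X^2k^{-2})$ | $O(Xk^{1/5})$ |
| not short, $c\in J$ | $O(k^{3/4}\log2k)$ | $O(X^2)$ | $O(Xk^{9/20}\log2k)$ |
| not short, $c\notin J$ | $O(k\log2k)$ | $O(X^2k^{-1/2})$ | $O(Xk^{7/20}\log2k)$ |

Each entry of the last column is $O(X\sqrt k)=O(\sqrt D)$. ∎

### A.4 Packing the Rectangles into One Matrix

A matching is *induced* if the graph has no other edge between its endpoints. The next lemma is a version of the geometric construction of Alon, Moitra and Sudakov (2012, §2.1). We include a proof of the form that we need.

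**Lemma 3.** *For every integer $R\ge1$ there is a bipartite graph with $m=O(R^{11/10})$ vertices on each side that contains at least $m^2/(2R)$ edge-disjoint induced matchings of size $R$.*

*Proof.* Let $Q=3^{11}$. Take both sides to be $[Q]^r$, with $r$ chosen below, so that $m=Q^r$. Let $\mu$ be the mean of $\|x-y\|^2$ over all pairs, and put $\Delta=Q^2\sqrt r$. Join $x$ to $y$ if $\big|\|x-y\|^2-\mu\big|\le\Delta$. The variance of $\|x-y\|^2$ is at most $\Delta^2/4$, so there are at least $3m^2/4$ edges.

An integer vector of squared norm at most $2\Delta$ is a sum of $\lfloor2\Delta\rfloor$ vectors from $\{0,\pm e_1,\dots,\pm e_r\}$. We can therefore color $[Q]^r$ greedily with at most $(2r+1)^{2\Delta}$ colors, so that distinct points of the same color have squared distance greater than $2\Delta$.

Classify the edges $(x,y)$ by the sum $x+y$ and the color of $x$. Distinct edges $(x,y)$ and $(x',y')$ of one class have $x\ne x'$ and $y\ne y'$. By the parallelogram law,

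$$\|x-y'\|^2=\|x'-y\|^2=\tfrac12\big(\|x-y\|^2+\|x'-y'\|^2\big)-\|x-x'\|^2<\mu-\Delta.$$

Each class is thus an induced matching. The number of classes is at most $(2Q)^r(2r+1)^{2\Delta}\le K_0(3Q)^r$, for an absolute constant $K_0\ge1$.

Take the least $r$ with $(Q/3)^r\ge4K_0R$. Then $m=((Q/3)^r)^{11/10}=O(R^{11/10})$. Divide each class into matchings of size $R$ and discard the remainders. At most $RK_0(3Q)^r\le m^2/4$ edges are discarded, so at least $m^2/2$ are used. ∎

**Lemma 4.** *Suppose $u_i=\sum_\tau v_{i\tau}\chi_\tau$, where the sum is over words covered by a family with parameters $R,\Gamma,\Lambda$.*

*(a) The function $u$ is a sum of $R$ plain forms whose squared sizes sum to $O(n\Gamma+\Lambda)$.*

*(b) The function $u$ is a single form of size $O(\sqrt{n\Gamma}+R^{3/5}\Lambda^{1/2})$.*

*Proof.* Assign each word to one pair in one rectangle that covers it. This gives matrices $V_{ir}$ with

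$$u_i=\sum_r\ \sum_{\alpha\in A^r,\ \beta\in B^r}V_{ir}(\alpha,\beta)\chi_\alpha\chi_\beta,\tag{12}$$

where $(A^r,B^r)$ is the $r$-th rectangle. Observe that for $t\ge\max(a,b)$, a $t\times t$ matrix contains a grid of $\lfloor t/a\rfloor\lfloor t/b\rfloor\ge t^2/(4ab)$ blocks of shape $a\times b$.

(a) For a rectangle $r$ of shape $a\times b$, take $t=\max\{a,b,\lceil2\sqrt{nab}\rceil\}$. Store $V_{1r},\dots,V_{nr}$ in separate blocks of the grid. A row has the same label $\alpha$ in all blocks that it meets. Give it the plain test $\mathbf 1[i\in I]\chi_\alpha$, where $I$ is the set of owners of those blocks. Treat the columns likewise. For item $i$, the form reads exactly the block $V_{ir}$.

(b) We first make the rectangles comparable in size. Put $\ell=\lceil\sqrt{\Lambda/R}\rceil$. Cut each rectangle, of length $\ell_r$ say, into at most $\lceil\ell_r/\ell\rceil^2\le2+2\ell_r^2/\ell^2$ pieces of length at most $\ell$. This gives at most $4R$ pieces.

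While some piece has area greater than $\Gamma/R$, split its longer side as evenly as possible. Both parts have area greater than $\Gamma/(3R)$, so at most $3R$ of the final pieces arise from such splits. We end with $R'\le7R$ pieces, each of length at most $\ell$ and area at most $\Gamma/R$. Write (12) for these pieces.

Apply Lemma 3 with $R'$, and number the edges of each matching from $1$ to $R'$. Distribute the items among the matchings, with at most $\nu=\lceil2nR'/m^2\rceil$ items per matching. Put

$$t=\max\big\{\ell,\ \lceil2\sqrt{\nu\Gamma/R}\rceil\big\}.$$

Let $M$ be an $m\times m$ array of $t\times t$ cells, indexed by pairs of vertices. A cell has room for $\nu$ blocks in the shape of any one piece. If the matching of item $i$ has edges $(x_r,y_r)$, store $V_{ir}$ in a block of its own in cell $(x_r,y_r)$. This is possible because the matchings are edge-disjoint. All other entries of $M$ are zero.

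The vertices $x_r$ are distinct, so a row of $M$ meets at most one block of item $i$. For this item, let the test of the row equal $\chi_\alpha$ if the row has label $\alpha$ in such a block, and zero otherwise. Define the column tests in the same way.

For item $i$, the form reads only cells $(x_r,y_{r'})$. If $r\ne r'$, the cell is zero because the matching is induced. If $r=r'$, the form reads exactly $V_{ir}$. So the form equals (12).

Finally, $\nu\le14nR/m^2+1$ and $\sqrt{\Gamma/R}\le\ell\le2\sqrt{\Lambda/R}$. The size of the form is therefore

$$mt=O\big(\sqrt{n\Gamma}+m\ell\big)=O\big(\sqrt{n\Gamma}+R^{3/5}\Lambda^{1/2}\big).\qquad∎$$

### A.5 Narrow Networks

When $w<n$, the sets must be stored in compressed form. We recover them by the standard technique of bit extraction (Bartlett et al. 1998), after accounting for the softmax normalization.

Fix $1\le s\le n$ and put $m=\lceil n/s\rceil$. Index the items by distinct pairs $(a,b)\in[s]\times[m]$. To *scan* a set $T$ is to place the $s$ bits $\mathbf 1[(a,b)\in T]$ in registers, successively for $b=1,\dots,m$.

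**Lemma 5.** *After $O(m)$ single-head layers of width $O(s)$, each candidate $i$ can scan $\{i\}$, $C$ and $S$ any number of times. Each scan takes $O(m)$ steps of size $O(s)$.*

*Proof.* Both embeddings output the scalar $p(x_j)$. By (6), $m$ steps of size $O(s)$ give item $j=(a,b)$ the values $z_j=2^{-b}e_a\in\mathbb R^s$ and $\rho_j=(2n)^{-j}$.

In each encoder, uniform self-attention computes the mean $\bar\rho$ over the input set. If $j^*$ is the least item of the set, then $\rho_{j^*}/n\le\bar\rho\le\rho_{j^*}$. The flag $\mathbf 1[\rho_j\ge\bar\rho]$ therefore marks exactly the item $j^*$.

The candidates encoder now averages the flags and the vectors $z_j$ over $C$ and over $S$, using uniform self-attention and cross-attention. For each $T\in\{\{i\},C,S\}$, candidate $i$ then holds

$$\gamma=\frac1{|T|},\qquad r_a=\gamma\sum_{b=1}^m2^{-b}\,\mathbf 1[(a,b)\in T]\quad(a\in[s]).$$

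The first bit is $\xi_a=\mathbf 1[2r_a\ge\gamma]$, and the update $r_a\leftarrow2r_a-\gamma\xi_a$ shifts the remaining bits by one place. Doing this for all $a$ is one step of size $O(s)$. A scan repeats it $m$ times on a copy of $r$. ∎

**Lemma 6.** *There is an absolute constant $K_1\ge1$ such that, for $1\le s\le n$, every model of order at most $k$ is represented at width $O(s)$ and depth at most $K_1D/s^2$.*

*Proof.* Divide $F$ into $\lceil|F|/s\rceil$ groups of at most $s$ words, and process each group in two passes.

In the first pass, scan $C$ and $S$. For each $\tau$ in the group, accumulate $\sum_{\tau_j=1}\mathbf 1[j\in C]+\sum_{\tau_j=2}\mathbf 1[j\in S]$. One more step computes the indicator $\chi'_\tau$ that this count is zero. We have $\chi'_\tau=\chi_\tau$ whenever $\tau_i=0$, which is the only case that matters in (4).

In the second pass, scan $\{i\}$. At block $b$, add to an accumulator the quantity

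$$\sum_{a\in[s]}\mathbf 1[i=(a,b)]\sum_{\tau\text{ in the group}}v_{(a,b)\tau}\,\chi'_\tau,$$

omitting pairs $(a,b)$ that are not items. This is a sum of at most $s$ gated units.

After all groups, the accumulator equals (4), and the decoder outputs it. Since $s\le n\le|F|$, the depth is $O(m\lceil|F|/s\rceil)=O(D/s^2)$. ∎

### A.6 Proof of Part (a)

Put $s=\lceil\sqrt{K_1D/L}\rceil$. We show that width $O(s)$ suffices.

**Case 1: $s\le n$.** Apply Lemma 6.

**Case 2: $s>n$ and $k^2\le25L$.** By Lemmas 2 and 4(a), $u$ is a sum of $O(k^2)$ plain forms whose squared sizes sum to $O(D)$. Cutting gives $O(k^2+D/s^2)=O(L)$ plain forms of size $s$. Merge them into at most $L$ plain forms of size $O(s)$. Lemma 1 gives width $O(s+n)=O(s)$.

**Case 3: $s>n$ and $k^2>25L$.** Here $n>k\ge6$ and $L<n^2$. Since $D\ge n\binom{n-1}5$, we have $n^4=O(D/L)$, and so $n^2=O(s)$.

Assign each word of $F$ to one of the subfamilies of Lemma 2 that covers it. Apply Lemma 4(b) to each subfamily and merge the results. This writes $u$ as one form of size $W=O(\sqrt D)$. Cut it into at most $L$ forms of size $\lceil W/\lfloor\sqrt L\rfloor\rceil=O(s)$. Lemma 1 gives width $O(s+n^2)=O(s)$. ∎

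### A.7 Proof of Part (b)

**Dimension of the model class.** Consider the linear map from the coefficients in (4) to the vector of all log-odds $u_i(C,S)-u_{i'}(C,S)$, where $i,i'\in C$. Let $V$ be its image.

Suppose $v$ is in its kernel. Fix $i\ne i'$ and restrict to inputs with $i,i'\in C$. In both $u_i$ and $u_{i'}$, only words with $\tau_i=\tau_{i'}=0$ survive. Their functions $\chi_\tau$ are the same for the two items. They are linearly independent, because the other items take their $q+1$ states freely. Hence $v_{i\tau}=v_{i'\tau}$ for all these words.

The kernel thus has dimension at most $|F|$. Since $D=\sum_{j\le k}(n-j)f(n,j)$,

$$\dim V\ge\sum_{j\le k}(n-j-1)f(n,j)\ge D/6.$$

For the last inequality, note that each term of $D$ with $j\le n-2$ is at most halved. The term with $j=n-1$, if present, is at most twice the term with $j=n-2$.

**Dimension of the network class.** Treat the $n$ hidden pre-activation vectors of each embedding as free parameters. This can only enlarge the class. For each layer index, the two encoders together have three attention and two feed-forward sub-layers, each with at most $4w^2$ parameters. The decoder and the rest of the embeddings have at most $8w^2$. The total is

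$$P\le2nw+28Lw^2.\tag{13}$$

If $w\le\sqrt{D/L}/25$, then $n\le\sqrt D$ gives $P\le(2/25+28/625)D<D/6$.

We use the following published facts. The real field with exponentiation is o-minimal (Wilkie 1996). In an o-minimal structure, definable maps do not increase dimension, and a definable set has the same dimension as its closure. A definable subset of $\mathbb R^r$ of dimension less than $r$ is a finite union of non-open cells, and hence is Lebesgue null (van den Dries 1998, Chapters 3–4).

For each of the finitely many choices of head counts, the log-odds of the network are a definable function of its parameters. The closure of the attainable set therefore has dimension at most $P<\dim V$, and meets $V$ in a null set. The preimage of this null set in $\mathbb R^D$ is null. Convergence of probabilities to a positive model implies convergence of the log-odds, so (b) follows. ∎

## Appendix B: Proof for Corollary 1

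For $k=n-1$ we have $D=n(q+1)^{n-1}$, and Theorem 1 gives the first two claims.

For the explicit bound, cover all words by the single rectangle that splits them after position $\lceil n/2\rceil$. The grid in the proof of Lemma 4(a) then gives a plain form of size $t=\lceil\sqrt n\rceil3^{\lceil n/2\rceil}\ge3n$.

Apply the plain construction of Lemma 1 with $L=1$. It uses $3n+t$ registers, and $2n$ hidden units in each embedding. No register is erased and no accumulator is needed. By (5), the feed-forward sub-layer and the decoder use $2t$ hidden units each. Width $2t$ therefore suffices. ∎

## Appendix C: Proof for Theorem 2

**A sequential description.** It is known that any set distribution can be generated by adding one element at a time with a stopping symbol (see Tang et al. 2022). We use a uniformly random order, as in the training scheme of Wang et al. (2023). In this appendix $C$ and $S$ denote sets of real items, and the network receives both with $n+1$ added.

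For $B\subseteq S$, put

$$G_0(B,S)=\frac{\mathbb P(B\mid S)}{|B|!},\qquad G(B,S)=\sum_{B\subseteq B'\subseteq S}(|B'|-|B|)!\;G_0(B',S).$$

Then $G(\emptyset,S)=1$. Comparing the coefficients of each $G_0(B',S)$ gives

$$G(B,S)=G_0(B,S)+\sum_{i\in S\setminus B}G(B\cup\{i\},S).$$

At the current basket $B=S\setminus C$, set $u_i=\log G(B\cup\{i\},S)$ for $i\in C$, and $u_{n+1}=\log G_0(B,S)$. The softmax denominator is $G(B,S)$. The probability of drawing a final basket $B'$ in a specified order and then stopping telescopes to $G_0(B',S)$. Summing over the $|B'|!$ orders gives $\mathbb P(B'\mid S)$.

These utilities depend only on the pair $(C\setminus\{i\},S)$ and on whether $i=n+1$. We realize them in two ways.

**Wide networks.** The functions $\chi_\tau$ with $\tau\in\{0,1,2\}^n\times\{0\}$ span all functions of $(C\setminus\{i\},S)$. Split each word after position $\lceil n/2\rceil$. Then $u$ is a sum of two plain forms of size $3^{\lceil n/2\rceil}$, one with $I=[n]$ and one with $I=\{n+1\}$. Merging, cutting and Lemma 1 give depth $L$ and width $O(n+\sqrt{3^n/L})$.

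**Narrow networks.** Let $1\le s\le n$, and choose an integer $r\ge0$ with $s/3<3^r\le s$. Then $2r\le n$. Apply Lemma 5 to the $n+1$ items with block size one. In $O(n)$ layers, candidate $i$ reads the bit $\mathbf 1[i=n+1]$ and the ternary digits

$$\mathbf 1[j\in S]+\mathbf 1[j\in C]-\mathbf 1[j=i],\qquad j\in[n].$$

These determine $u_i$. While reading them, accumulate three integers. The integer $I_1$ encodes the first $r$ digits, $I_2$ encodes the next $r$, and $I_3$ encodes the remaining digits and the bit. One step of size $O(s)$ produces the one-hot vectors $e_{I_1},e_{I_2}\in\mathbb R^{3^r}$. For suitable matrices $M_t$, we have $u_i=e_{I_1}^\top M_{I_3}e_{I_2}$.

For each of the $2\cdot3^{n-2r}$ values of $t$, one step computes $\xi=\mathbf 1[I_3=t]$. A second step adds

$$\sum_a(M_te_{I_2})_a\,\mathbf 1\big[(e_{I_1})_a+\xi\ge2\big]$$

to an accumulator. The width is $O(s)$ and the depth is $O(n+3^{n-2r})$. Since $ns^2\le n^3=O(3^n)$, the depth is at most $K_23^n/s^2$ for an absolute constant $K_2\ge1$.

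Now take $s=\lceil\sqrt{K_23^n/L}\rceil$. Use the narrow network if $s\le n$, and the wide one otherwise. In both cases the width is $O(s)$.

**Lower bound.** The positive multi-choice models form an open subset of an affine space of dimension $\sum_S(2^{|S|}-1)=3^n-2^n>3^n/2$. The basket probabilities of a TCNet are definable functions of its parameters. Apply (13) with $n+1\le3^{n/2}$ items. If $w\le\sqrt{3^n/L}/25$, then $P<3^n/6$. By the facts quoted in Appendix A.7, almost every multi-choice model then lies outside the closure of the attainable set. ∎
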